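# The smallest dispersion of nonparametric estimators of effective doses at quantal response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quantal response model with a regular fixed plan. The tolerance distribution has a density separated from zero and a bounded derivative of integer order $p\ge3$. We find, with the exact constant, the asymptotically smallest maximal dispersion of an arbitrary estimator of $ED_{100\lambda}$ with a prescribed maximal bias. The bias ranges over an explicit zone that includes the mean-square optimal order. We solve the same problem when the extent to which additional responses may raise the estimate is bounded as well. The minimum is attained by asymptotically normal estimators of DNP type. If the second bound tends to zero, the constant is expressed through the Favard constants, and for $p=4$ we write down an optimal estimator.

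**Keywords:** binary response model, effective dose, bias–variance trade-off, exact constant, Kolmogorov inequality.

**Mathematics Subject Classification:** 62G05, 62G08, 62G20, 62P10.

## 1. Introduction

Suppose that $n$ subjects have independent tolerances $X_i$ with distribution function $F$ and density $f$ on $[0,1]$. They receive non-random doses $0<u_1<\dots<u_n<1$, spread with a known density $q$, and only the responses $W_i=\mathbf 1(X_i<u_i)$ are recorded. For fixed $\lambda\in(0,1)$ we want to estimate the effective dose $x_\lambda=F^{-1}(\lambda)$. We write $\sigma^2=\lambda(1-\lambda)$ and $a=f(x_\lambda)$.

Given a kernel $k_n$ and a distribution function $H_d$ with density $K_d$, put

$$\hat F(x)=\sum_{j=1}^n w_j(x)W_j+\int_1^\infty k_n(t-x)\,dt,\qquad w_j(x)=\frac{k_n(u_j-x)}{nq(u_j)},\tag{1}$$

$$\hat x_\lambda=\frac1n\sum_{i=1}^nH_d\Big(\frac{\lambda-\hat F(i/n)}{h_d}\Big).\tag{2}$$

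The integral in (1) removes the boundary effect at $x=1$. Construction (2) is due to Dette, Neumeyer and Pilz (DNP) [2]. It is monotone in $\lambda$ and needs no numerical inversion.

Tikhov [1] studied this estimator, denoted there by $\hat x_{1,\lambda}$, without the boundary integral. He took $q\equiv1$, a four times differentiable $F$, and a nonnegative kernel with bandwidth $h=O(n^{-1/5})$. His Theorems 4.1 and 4.2 state asymptotic normality at the rate $\sqrt{nh}$. His Theorem 4.3 states that a bias-corrected version $\hat x_{3,\lambda}$ has a centered normal limit whose dispersion is smaller by the factor $x_\lambda$. We show in Section 4.4 that this factor is in fact absent. So the question remains of how far the dispersion can be reduced.

We answer it in the class of all estimators $T=T(W_1,\dots,W_n)$. Let $\partial_jT$ be the value of $T$ at $W_j=1$ minus its value at $W_j=0$. With suprema over the class $\mathcal F$ of Section 2, in which $|F^{(p)}|\le L$, define

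$$B(T)=\sup_F a\,|\mathbf ET-x_\lambda|,\qquad V(T)=\sup_F a^2q(x_\lambda)\,\mathbf DT,\qquad N(T)=\sup_F a\sum_{j=1}^n\mathbf E(\partial_jT)_+ .$$

Here $\mathbf D$ is the variance. We call $N(T)$ the *defect*. It vanishes exactly when one more response never raises the estimated dose, as is the case for $\hat x_{1,\lambda}$. Bias corrections and kernels of higher order give up this property, and $N$ measures by how much. Let

$$V_n^*(\beta,\varepsilon)=\inf\{V(T):\ B(T)\le\beta,\ N(T)\le\varepsilon\},$$

where $\varepsilon=\infty$ means that the defect is not restricted.

Our main result, Theorem 4.2, says that for $\beta_n,\varepsilon_n$ in the zone (B) of Section 2,

$$V_n^*(\beta_n,\varepsilon_n)\sim\frac{\sigma^2}{n}\Big(\frac{L\,G_n}{\beta_n}\Big)^{1/p}.\tag{3}$$

For fixed $\varepsilon_n=\varepsilon\in(0,\infty]$, the number $G_n=\Gamma_p(\varepsilon)$ is the value of the extremal problem (9). For $\varepsilon_n\to0$ we have $G_n=\gamma_p\varepsilon_n^{1-p/2}$ with an explicit constant $\gamma_p$. The minimum is attained by asymptotically normal estimators of the form (2).

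For $p=4$, the smoothness assumed in [1], Theorem 4.3 gives an explicit estimator $\hat x_{4,\lambda}$. With a suitable auxiliary bandwidth it has a centered normal limit at the rate $\sqrt{nh}$ whenever $n^{-1/4}\ll h\ll n^{-1/9}$. Its defect tends to zero, and no estimator with no larger $B$ and $N$ has asymptotically smaller $V$.

We now describe the closest earlier work. Müller and Schmitt [3] proved asymptotic normality for the inverse of a kernel estimate of $F$. The rate $n^{-p/(2p+1)}$ given by kernels of higher order is classical [4, 5], and we claim no novelty for it. The usual fourth-order kernel of [4] does not attain (3), see Remark 4.1.

Low [6] found the exact bias–variance trade-off for linear functionals in Gaussian white noise, and general lower bounds are given in [7]. The case $\varepsilon=\infty$ of (3) is the counterpart of Low's theorem for a nonlinear functional of binary data. We follow him in integrating an information inequality along a segment. The description of optimal kernels by a dual extremal problem comes from optimal recovery [8].

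We know of no earlier result like (3) for finite or vanishing $\varepsilon_n$, even in white noise. Hall and Müller [9] discuss the restrictions that preservation of order puts on linear smoothers. Rates under a bound on the size, rather than the sign, of the influence of one observation are obtained in [10].

For $\varepsilon_n\to0$ we reduce the problem to Kolmogorov's inequality [11] and to the dual problem of Stechkin on best numerical differentiation [12]. For the fourth order, the latter was solved by Arestov [13] with infinite difference formulas. We verify directly the one that we use.

## 2. Main assumptions

We write $\|\cdot\|$ for the $L^2$ norm and $\bigvee$ for the total variation. The letters $C,c$ denote positive constants independent of $n$ and $F$.

**Assumption (F).** An integer $p\ge3$ and numbers $L>0$, $0<C_0<1$ are fixed. The class $\mathcal F$ consists of all $F\in C^p[0,1]$ with $F(0)=0$, $F(1)=1$, $f\ge C_0$ and $|F^{(p)}|\le L$. We set $F=0$ to the left of $0$ and $F=1$ to the right of $1$.

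By (6) below, $f$ and $f'$ are bounded uniformly over $\mathcal F$. Hence there is $\eta_0>0$ such that $x_\lambda\in[2\eta_0,1-2\eta_0]$ for all $F\in\mathcal F$. Put $J=[\eta_0,1-\eta_0]$.

**Assumption (P).** The density $q$ is positive and Lipschitz on $[0,1]$, and $\max_i|\int_0^{u_i}q-i/n|=O(1/n)$.

Assumptions (F) and (P) are in force throughout. The next two groups concern the estimator (2).

**Assumptions (H).** $h\to0$, $\ h_d/h\to0$, $\ nhh_d^2\to\infty$, $\ nhh_d^4\to0$.

Under (H), the quantity $r_n=h_d^2+(nhh_d)^{-1}$ is $o((nh)^{-1/2})$.

**Assumptions (K).**

$(\mathbf K_1)$ $K_d$ is an even probability density, Lipschitz on $\mathbf R$ and zero outside $[-1,1]$.

$(\mathbf K_2)$ $k_n(x)=h^{-1}K_n(x/h)$, where $\int K_n=1$, $\int|K_n|+\bigvee K_n\le C$, and $\|K_n-K\|\to0$ for some $K\neq0$. Moreover, $\int|xk_n(x)|\,dx\to0$.

$(\mathbf K_3)$ The function $b_n(x)=\int k_n(t)F(x+t)\,dt-F(x)$ satisfies $\bar b_n:=\sup_F\sup_J|b_n|=O((nh)^{-1/2})$.

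The kernel $k_n$ may change sign. The last group concerns the bounds $\beta_n,\varepsilon_n>0$. Let $\bar\varepsilon_n=\min(\varepsilon_n,1)$ and $\ell_n=(\beta_n\bar\varepsilon_n^{\,p/2-1})^{1/p}$.

**Assumptions (B).**

$(\mathbf B_1)$ Either $\varepsilon_n=\varepsilon\in(0,\infty]$ is fixed or $\varepsilon_n\to0$. In both cases $\beta_n/\bar\varepsilon_n\to0$.

$(\mathbf B_2)$ $n\ell_n\beta_n^2=O(1)$ and $n\ell_n\beta_n^{3/2}\to\infty$.

The right side of (3) has order $1/(n\ell_n)$. So the first part of $(\mathbf B_2)$ says that the bias is at most of the order of the standard deviation. For $p=4$ and fixed $\varepsilon$, the zone (B) is $n^{-4/7}\ll\beta_n=O(n^{-4/9})$.

**Remark 2.1.** *Under (B), if $h\asymp\ell_n$ and $h_d=(nh)^{-1/3}$, then (H) holds, $r_n=o(\beta_n)$ and $(nh)^{-1}=o(\bar\varepsilon_n)$.* Indeed, $r_n=2h_d^2=2(nh)^{-2/3}=o(\beta_n)$, and $\beta_n/\ell_n^2=(\beta_n/\bar\varepsilon_n)^{1-2/p}\to0$.

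## 3. Auxiliary results

We use two known theorems. The first is stated in the form that it takes under (P).

**Theorem 3.1** (Koksma inequality, see [14]). *If $\psi$ has bounded variation on $[0,1]$, then*

$$\Big|\frac1n\sum_{i=1}^n\psi(u_i)-\int_0^1\psi q\Big|\le\frac Cn\bigvee\psi .$$

*The same holds with the points $i/n$ and $q\equiv1$.*

Let $\kappa_r=\frac4\pi\sum_{j\ge0}(-1)^{j(r+1)}(2j+1)^{-r-1}$ be the Favard constants, and put

$$A_p=\kappa_{p-2}(2\kappa_p)^{2/p-1},\qquad \gamma_p=\frac2p\Big(1-\frac2p\Big)^{p/2-1}\Big(\frac35\Big)^p\Big(\frac{A_p}{10}\Big)^{p/2}.\tag{4}$$

In particular, $A_4=\sqrt{3/5}$ and $\gamma_4=(3/5)^4\cdot3/2000$.

**Theorem 3.2** (Kolmogorov [11]). *If $\varphi\in C^p(\mathbf R)$ has compact support, then*

$$\|\varphi''\|_\infty\le A_p\,(2\|\varphi\|_\infty)^{1-2/p}\,\|\varphi^{(p)}\|_\infty^{2/p}.\tag{5}$$

*The constant is that of the Euler spline, the $p$-th periodic integral of $\operatorname{sign}\sin x$ with zero mean. This spline has range $[-\kappa_p,\kappa_p]$ and one maximum point per period, where its second derivative equals $-\kappa_{p-2}$.*

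On an interval $I$ of length one, Taylor's formula and the equivalence of norms on polynomials give

$$\sup_I|\varphi^{(j)}|\le C\big(\|\varphi\|_{L^2(I)}+\sup_I|\varphi^{(p)}|\big),\qquad j<p.\tag{6}$$

Fix a smooth function $0\le\chi\le1$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Let $\chi_R=\chi(\cdot/R)$ for $R\ge1$. By (6) and the Leibniz rule, every $\varphi\in C^p[-R,R]$ satisfies

$$\|(\varphi\chi_R)^{(p)}\|_\infty\le\|\varphi^{(p)}\|_\infty+\frac CR\Big(\|\varphi^{(p)}\|_\infty+\sup_{I\subset[-R,R]}\|\varphi\|_{L^2(I)}\Big),\tag{7}$$

where $C$ does not depend on $R$.

**Lemma 3.1.** *For each $\eta>0$ there is a smooth compactly supported $\psi$ with $-1\le\psi\le0=\psi(0)$, $|\psi^{(p)}|\le1$ and $-\psi''(0)\ge A_p-\eta$.*

*Proof.* Shifting and rescaling the Euler spline gives a periodic $S$ with $-1\le S\le0=S(0)$, $|S^{(p)}|\le1$ and $S''(0)=-A_p$. Its mollifications converge to $S$ in $C^2$. Mollification increases neither the oscillation nor the bound on the $p$-th derivative. Take a close mollification, move its maximum point to zero and subtract its maximum. Then multiply by $\chi_R$ with large $R$ and divide by $1+C/R$, using (7). □

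Let $K_e(z)=\frac34(1-z^2)_+$ be the Epanechnikov kernel, so that $\|K_e\|^2=3/5$ and $\int z^2K_e=1/5$.

**Lemma 3.2.** *For each $\eta>0$ there are kernels $k=k_{h,g}$, $0<h<g$, supported in $[-Cg,Cg]$, with the following properties as $h/g\to0$. The difference $hk(h\,\cdot)-K_e$ tends to zero in $L^1$, in $L^2$ and in variation, and for all $\varphi\in C^p[-Cg,Cg]$*

$$\int k_-\le(1+\eta+o(1))\Big(1-\frac2p\Big)\frac{A_ph^2}{10g^2},$$

$$\Big|\int k\varphi-\varphi(0)\Big|\le(1+\eta+o(1))\,\frac2p\,\frac{A_ph^2g^{p-2}}{10}\,\|\varphi^{(p)}\|_\infty .$$

*Proof.* Apply (5) to $\varphi\chi_R$, then the weighted inequality between the geometric and arithmetic means, and then (7). For large $R$ and all $\varphi\in C^p[-R,R]$ we get

$$|\varphi''(0)|\le(1+\eta)A_p\Big\{2\Big(1-\frac2p\Big)\|\varphi\|_\infty+\frac2p\|\varphi^{(p)}\|_\infty\Big\}.$$

Extend the functional $(\varphi,\varphi^{(p)})\mapsto\varphi''(0)$ to $C[-R,R]^2$ by the Hahn–Banach theorem. This gives a signed measure $\mu_2$ on $[-R,R]$, of total variation at most $2(1+\eta)(1-2/p)A_p$, with

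$$\Big|\varphi''(0)-\int\varphi\,d\mu_2\Big|\le(1+\eta)\frac2pA_p\|\varphi^{(p)}\|_\infty .$$

Taking $\varphi\equiv1$ shows that the positive part of $\mu_2$ carries half of its variation.

For $3\le m<p$ let $\mu_m$ be a finitely supported measure with $\int\varphi\,d\mu_m=\varphi^{(m)}(0)$ for all polynomials of degree less than $p$. Define $\alpha_m$ by

$$\Big(\int K_e(z)e^{tz}dz\Big)^{-1}=1-\sum_{m=2}^{p-1}\alpha_mt^m+O(t^p),$$

so that $\alpha_2=1/10$. Put

$$k(t)=\frac1hK_e\Big(\frac th\Big)-\sum_{m=2}^{p-1}\alpha_m\Big(\frac hg\Big)^m\int\frac1hK_e\Big(\frac{t-gs}h\Big)\mu_m(ds).$$

The convergence to $K_e$ and the bound on $\int k_-$ follow at once.

Let $\|\varphi^{(p)}\|_\infty\le1$ and $\bar\varphi(x)=\int K_e(z)\varphi(x+hz)\,dz$. Then

$$\int k\varphi=\bar\varphi(0)-\sum_m\alpha_m(h/g)^m\int\bar\varphi(gs)\,\mu_m(ds).$$

Replace each integral on the right by $g^m\bar\varphi^{(m)}(0)$. For $m=2$ this changes the sum by at most $(1+\eta)\frac2pA_ph^2g^{p-2}/10$, and for $m\ge3$ by $O(h^3g^{p-3})$. The resulting expression $\bar\varphi(0)-\sum\alpha_mh^m\bar\varphi^{(m)}(0)$ equals $\varphi(0)$ on polynomials of degree less than $p$. By Taylor's formula it is therefore $\varphi(0)+O(h^p)$. □

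For $M\ge0$ let $[y]_M=\max(y,-y-M,0)$, the distance from $y$ to $[-M,0]$. For all real $d,y$,

$$dy\le|d|\,[y]_M+Md_-.\tag{8}$$

Define

$$\Gamma_p(\varepsilon)=\sup\big\{\varphi(0)-\varepsilon M-\|[\varphi]_M\|\big\},\tag{9}$$

where the supremum is over $M\ge0$ and compactly supported $\varphi\in C^p(\mathbf R)$ with $|\varphi^{(p)}|\le1$. For $\varepsilon=\infty$, here and below, only $M=0$ is allowed and $\varepsilon M=0$.

**Lemma 3.3.** *Let $\varepsilon\in(0,\infty]$. Then $0<\Gamma_p(\varepsilon)<\infty$. For each $\eta>0$ there is a kernel $K$ of bounded variation, supported in some $[-R,R]$, such that $\|K\|\le1+\eta$, $\int K_-<\varepsilon$ and*

$$\Big|\int K\varphi-\varphi(0)\Big|\le(\Gamma_p(\varepsilon)+\eta)\|\varphi^{(p)}\|_\infty,\qquad\varphi\in C^p[-R,R].$$

*Proof.* A narrow bump with $M=0$ shows that $\Gamma_p>0$. The kernel $k_{1,g}$ of Lemma 3.2 with large $g$ has $\|k\|\le1$ and $\int k_-\le\varepsilon$. By (8), each $\varphi$ in (9) then satisfies $\varphi(0)\le\int k\varphi+C\le\|[\varphi]_M\|+\varepsilon M+C$. So $\Gamma_p$ is finite. Being convex, it is continuous on $(0,\infty)$.

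Take $\varepsilon'<\varepsilon$ close to $\varepsilon$, or $\varepsilon'=\infty$ if $\varepsilon=\infty$, and take a small $\delta>0$. By homogeneity,

$$\varphi(0)\le\Gamma_p(\varepsilon')\|\varphi^{(p)}\|_\infty+\varepsilon'M+\|[\varphi]_M\|$$

for compactly supported $\varphi$. Apply this to $\varphi\chi_R$, using (7), $[\varphi\chi_R]_M\le[\varphi]_M$ and $|\varphi|\le M+[\varphi]_M$. For large $R$ and all $\varphi\in C^p[-R,R]$ we obtain $\varphi(0)\le\Pi(\varphi,\varphi^{(p)})$, where

$$\Pi(u,v)=\inf_M\big\{(\varepsilon'+\delta)M+(1+\delta)\|[u]_M\|\big\}+(\Gamma_p(\varepsilon')+\delta)\|v\|_\infty .$$

The function $[y]_M$ is sublinear in $(y,M)$, so $\Pi$ is sublinear on $L^2[-R,R]\times C[-R,R]$. The Hahn–Banach theorem gives $k\in L^2[-R,R]$ with $\int ku\le\Pi(u,0)$ for all $u$ and

$$\Big|\varphi(0)-\int k\varphi\Big|\le(\Gamma_p(\varepsilon')+\delta)\|\varphi^{(p)}\|_\infty .$$

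The choice $M=0$ gives $\|k\|\le1+\delta$. For finite $\varepsilon$, the choice $u=-\mathbf 1(k<0)$, $M=1$ gives $\int k_-\le\varepsilon'+\delta$.

Let $K$ be the projection of $k$ in $L^2[-R,R]$ onto the polynomials of a sufficiently high degree. Then $\|K-k\|$ is as small as we wish. Also $K-k$ annihilates polynomials of degree less than $p$, so $|\int(K-k)\varphi|\le C_R\|K-k\|\,\|\varphi^{(p)}\|_\infty$. Thus $K$ has the required properties. □

The last lemma is an explicit formula of the kind found in [13]. Let

$$\omega=\sqrt{6/5},\qquad\rho=\frac{\omega-1}{\omega+1}=11-2\sqrt{30},\qquad c_j=24\,\omega\,(-1)^{j-1}\rho^j.$$

**Lemma 3.4.** *The sum of the positive $c_j$ is $6/5$. If $\varphi'''$ is Lipschitz on $\mathbf R$, then*

$$\Big|\sum_{j\ge1}c_j\big(\varphi(j)-2\varphi(0)+\varphi(-j)\big)-\varphi''(0)\Big|\le\frac1{16}\|\varphi^{(4)}\|_\infty .$$

*Proof.* We have $(1+\rho)^2=24\rho$ and $(1+\rho)/(1-\rho)=\omega$. Summing geometric series gives $\sum_{j\text{ odd}}c_j=6/5$ and

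$$\sum c_j=12(\omega-1),\qquad\sum jc_j=\omega,\qquad\sum j^2c_j=1,\qquad\sum j^3c_j=\tfrac34\omega .$$

By Taylor's formula, the expression under the modulus equals $\int P(|t|)\varphi^{(4)}(t)\,dt$, where $P(t)=\frac16\sum c_j(j-t)_+^3$. For $t\ge0$ we have $P(t+1)=-\rho P(t)$, and on $[0,1]$

$$8P(t)=(1-2t)\big(\omega-(4-2\omega)t+8(\omega-1)t^2\big).$$

The quadratic factor has discriminant $16(\omega-11/10)<0$. Hence $P(|t|)$ has the sign of $\cos\pi t$, and $\int|P(|t|)|\,dt$ is the value of our expression at any $S$ with $S^{(4)}=\operatorname{sign}\cos\pi t$.

Take the even 2-periodic such $S$ that equals $x^4/24-x^2/16$ on $[-1/2,1/2]$. It vanishes at even integers and equals $2S(1/2)=-5/192$ at odd ones, and $S''(0)=-1/8$. The value is $-\frac65\cdot\frac{10}{192}+\frac18=\frac1{16}$. □

## 4. Main results

### 4.1. Asymptotics for estimator $\hat x_\lambda$

In this subsection (H) and (K) hold, and all estimates are uniform in $F\in\mathcal F$. Put $e=\hat F-F$ and $y(x)=(\lambda-F(x))/h_d$.

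Let $\nu_n$ be the measure with mass $(nh_d)^{-1}K_d(y(i/n))$ at each point $i/n$. It is concentrated on $|x-x_\lambda|\le h_d/C_0$. By Theorem 3.1 its total mass is $1/a+o(1)$.

**Lemma 4.1.** *We have $\hat x_\lambda=x_\lambda-\int e\,d\nu_n+\Delta$, where $(\mathbf E\Delta^2)^{1/2}=O(r_n)$.*

*Proof.* By $(\mathbf K_2)$ and Theorem 3.1,

$$\max_j|w_j(x)|\le\frac C{nh},\qquad\sum_j|w_j(x)|\le C,\qquad\mathbf Ee(x)=b_n(x)+O\Big(\frac1{nh}\Big).\tag{10}$$

Hence $\mathbf E(e-\mathbf Ee)^4\le C(nh)^{-2}$ on $[0,1]$, and by $(\mathbf K_3)$ also $\mathbf Ee^4\le C(nh)^{-2}$ on $J$. Outside $J$ we have $|F-\lambda|\ge c$. There also $\mathbf Ee=o(1)$, because $F$ is Lipschitz and $\int|xk_n|\to0$. For the event $E_x=\{|e(x)|\ge|F(x)-\lambda|/2\}$, Markov's inequality now gives

$$\mathbf P(E_x)\le\mathbf P(E_x)^{1/2}\le\frac C{nh(x-x_\lambda)^2},\qquad x\in[0,1].\tag{11}$$

Let $Z(x)=H_d(y-e/h_d)-H_d(y)+K_d(y)e/h_d$. If $|y(x)|\le2$, then $x\in J$ and $|Z|\le Ce^2/h_d^2$. If $|y(x)|>2$, then $|Z|\le\mathbf 1(E_x)$. In both cases

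$$(\mathbf EZ^2(x))^{1/2}\le\frac C{nh\,(h_d^2+(x-x_\lambda)^2)}.$$

The average of the right side over the points $i/n$ is $O((nhh_d)^{-1})$. Finally, since $K_d$ is even,

$$\frac1n\sum_iH_d(y(i/n))=\int K_d(z)F^{-1}(\lambda-h_dz)\,dz+O(1/n)=x_\lambda+O(h_d^2+1/n).$$

Minkowski's inequality completes the proof. □

**Lemma 4.2.** $N(\hat x_\lambda)\le(1+o(1))\int(k_n)_-+O((nh)^{-1})$.

*Proof.* Let $K^*(z)$ be the maximum of $K_d$ over the points within $C/(nhh_d)$ of $z$, with $C$ from (10). Put $\hat y_i=(\lambda-\hat F(i/n))/h_d$. Switching $W_j$ from 0 to 1 raises the $i$-th summand of (2) by at most $h_d^{-1}(w_j(i/n))_-K^*(\hat y_i)$. By Theorem 3.1, $\sum_j(w_j(x))_-\le\int(k_n)_-+C/(nh)$. So it suffices to show that

$$\frac1{nh_d}\sum_i\mathbf EK^*(\hat y_i)\le\frac1a+o(1).$$

There are $O(nh_d)$ indices with $|y(i/n)|\le3$. For them $\mathbf EK^*(\hat y_i)\le K_d(y(i/n))+o(1)$, because $K_d$ is Lipschitz and $\mathbf E|e|=o(h_d)$. They contribute at most $1/a+o(1)$.

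For the other indices, $K^*(\hat y_i)\le C\mathbf 1(E_{i/n})$ when $n$ is large. By (11) they contribute $O((nhh_d^2)^{-1})=o(1)$. □

**Theorem 4.1.** *Under (F), (P), (H) and (K), uniformly in $F\in\mathcal F$,*

$$\mathbf E\hat x_\lambda-x_\lambda=-\int b_n\,d\nu_n+O(r_n),\qquad\mathbf D\hat x_\lambda\sim\frac{\sigma^2\|K\|^2}{a^2q(x_\lambda)\,nh},\qquad\frac{\hat x_\lambda-\mathbf E\hat x_\lambda}{\sqrt{\mathbf D\hat x_\lambda}}\xrightarrow{d}\mathcal N(0,1).$$

*In particular, $B(\hat x_\lambda)\le(1+o(1))\bar b_n+O(r_n)$.*

*Proof.* The formula for the mean follows from Lemma 4.1 and (10). Put $m_n(t)=\int k_n(t-x)\,\nu_n(dx)$. The centered part of $\int e\,d\nu_n$ is

$$\sum_j\frac{m_n(u_j)}{nq(u_j)}\,(W_j-F(u_j)).$$

By Theorem 3.1 its variance is $n^{-1}\int_0^1m_n^2F(1-F)/q+O((nh)^{-2})$. Since $h_d/h\to0$ and translation is continuous in $L^2$, the function

$$z\mapsto hm_n(x_\lambda+hz)=\int K_n\Big(z-\frac{x-x_\lambda}h\Big)\nu_n(dx)$$

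differs from $K/a$ by $o(1)$ in $L^2$. This gives the stated variance for the linear term.

The summands are independent and bounded by $C/(nh)$. By the Berry–Esseen inequality, the standardized sum is within $O((nh)^{-1/2})$ of the normal law. The remainder $\Delta$ is negligible in $L^2$, because $r_n=o((nh)^{-1/2})$. □

### 4.2. The smallest dispersion

Fix $F_0\in\mathcal F$ with $\min f_0>C_0$ that is a polynomial of degree less than $p$ near $\theta=F_0^{-1}(\lambda)$. For example, take $F_0(x)=x$.

**Lemma 4.3.** *Let $\varphi_n\in C^p(\mathbf R)$ have supports shrinking to $\{0\}$, with $|\varphi_n^{(p)}|\le L$ and $\varphi_n(0)>0$. Then for all estimators $T_n$ and all $M_n\ge0$,*

$$(1+o(1))\,\varphi_n(0)\le B(T_n)+M_nN(T_n)+\Big(\frac{V(T_n)}{\sigma^2q(\theta)}\sum_j[\varphi_n(u_j-\theta)]_{M_n}^2\Big)^{1/2}.$$

*Proof.* For large $n$, the functions $F_s=F_0+s\varphi_n(\cdot-\theta)$, $|s|\le1$, belong to $\mathcal F$, since $\varphi_n'\to0$ uniformly. Let $a_0=f_0(\theta)$ and $\theta_s=F_s^{-1}(\lambda)$. By the mean value theorem, uniformly in $s$,

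$$\theta_s=\theta-\frac{s\varphi_n(0)}{a_0+o(1)},\qquad F_s'(\theta_s)\to a_0,\qquad q(\theta_s)\to q(\theta).$$

Put $m(s)=\mathbf E_sT_n$ and $d_j=-\mathbf E_s\partial_jT_n$. The mean is multilinear in the probabilities $F_s(u_j)$, so

$$-m'(s)=\sum_jd_j\,\varphi_n(u_j-\theta).$$

The covariance of $T_n$ and $W_j$ is $-F_s(u_j)(1-F_s(u_j))d_j$. By Bessel's and Jensen's inequalities,

$$\sum_jF_s(u_j)(1-F_s(u_j))\,d_j^2\le\mathbf D_sT_n,\qquad\sum_j(d_j)_-\le\sum_j\mathbf E_s(\partial_jT_n)_+ .$$

On the support of $\varphi_n(\cdot-\theta)$ we have $F_s(1-F_s)\to\sigma^2$ uniformly. By (8) and the Cauchy–Schwarz inequality, $-a_0m'(s)$ is therefore at most $1+o(1)$ times the sum of the last two terms in the statement. Integrate over $[-1,1]$ and compare with

$$m(-1)-m(1)\ge\theta_{-1}-\theta_1-(2+o(1))B(T_n)/a_0.\qquad\square$$

**Theorem 4.2.** *Let (F), (P) and (B) hold. Put $G_n=\Gamma_p(\varepsilon)$ if $\varepsilon_n=\varepsilon\in(0,\infty]$, and $G_n=\gamma_p\varepsilon_n^{1-p/2}$ if $\varepsilon_n\to0$. Then*

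$$V_n^*:=V_n^*(\beta_n,\varepsilon_n)\sim\frac{\lambda(1-\lambda)}n\Big(\frac{LG_n}{\beta_n}\Big)^{1/p}.$$

*There are estimators (2) with $B\le\beta_n$ and $N\le\varepsilon_n$ for large $n$, and with $V\sim V_n^*$, such that uniformly in $F\in\mathcal F$*

$$f(x_\lambda)\sqrt{q(x_\lambda)/V_n^*}\;(\hat x_\lambda-\mathbf E\hat x_\lambda)\xrightarrow{d}\mathcal N(0,1).$$

*If $n\ell_n\beta_n^2\to0$, then $\mathbf E\hat x_\lambda$ can be replaced by $x_\lambda$.*

*Proof.* We first choose the scales. If $\varepsilon$ is fixed, define $h$ by $\beta_n=L\Gamma_p(\varepsilon)h^p$. The claimed value of $V_n^*$ is then $\sigma^2/(nh)$. If $\varepsilon_n\to0$, define $h$ and $g$ by

$$\varepsilon_n=\Big(1-\frac2p\Big)\frac{A_ph^2}{10g^2},\qquad\beta_n=\frac2p\,\frac{LA_ph^2g^{p-2}}{10}.\tag{12}$$

Then $h/g\to0$ and $g^p\asymp\beta_n/\varepsilon_n\to0$. By (4), the claimed value is $3\sigma^2/(5nh)$. In both cases $h\asymp\ell_n$.

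*Upper bound.* Fix a small $\eta>0$. For fixed $\varepsilon$, take the kernel of Lemma 3.3 with the bandwidth $h'$ given by $L(\Gamma_p(\varepsilon)+2\eta)h'^p=\beta_n$. For $\varepsilon_n\to0$, take the kernel $k_{h',g}$ of Lemma 3.2 with $h'=h/(1+\eta)$. In both cases let $h_d=(nh')^{-1/3}$.

These lemmas and Remark 2.1 show that (H) and (K) hold. Moreover, $\limsup\bar b_n/\beta_n<1$ and $\limsup\varepsilon_n^{-1}\int(k_n)_-<1$. So Theorem 4.1, Lemma 4.2 and Remark 2.1 give $B\le\beta_n$ and $N\le\varepsilon_n$ for large $n$. By Theorem 4.1, $V$ is eventually at most $1+C\eta$ times the claimed value.

Now let $\eta=\eta_n\to0$ so slowly that these inequalities and the uniform convergences of Theorem 4.1 persist. Together with the lower bound, this proves the assertions about the estimators. If $n\ell_n\beta_n^2\to0$, their bias is $o(\sqrt{V_n^*})$.

*Lower bound.* Suppose that along a subsequence $B(T_n)\le\beta_n$, $N(T_n)\le\varepsilon_n$, and $V(T_n)$ is at most $1/t$ times the claimed value, where $t>1$.

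First let $\varepsilon$ be fixed. Take $\varphi,M$ as in (9) with $\varphi(0)>0$. Apply Lemma 4.3 to $\varphi_n(x)=L(th)^p\varphi(x/(th))$ and $M_n=L(th)^pM$. By Theorem 3.1,

$$\sum_j[\varphi_n(u_j-\theta)]_{M_n}^2=L^2(th)^{2p}\,nth\,q(\theta)\big(\|[\varphi]_M\|^2+o(1)\big).$$

Dividing the inequality of the lemma by $Lh^p$ and passing to the limit gives

$$t^p\big(\varphi(0)-\varepsilon M-\|[\varphi]_M\|\big)\le\Gamma_p(\varepsilon).$$

This is false for a nearly extremal pair $\varphi,M$.

Now let $\varepsilon_n\to0$. By Lemma 3.1, choose $\psi$ such that $A=-\psi''(0)$ satisfies $t^2A>A_p$. Choose $z_0>0$ with $\psi(z)\le-Az^2/4$ for $|z|\le z_0$. Put

$$\tau=\frac{A(th)^2}{2g^2},\qquad\varphi_n(x)=\frac{Lg^p}{1+C\tau}\Big\{\psi\Big(\frac xg\Big)+\tau\chi\Big(\frac x{z_0g}\Big)\Big\},\qquad M_n=Lg^p,$$

where $C=z_0^{-p}\|\chi^{(p)}\|_\infty$. Then $\tau\to0$ and $|\varphi_n^{(p)}|\le L$. Also $\varphi_n\ge-M_n$, so $[\varphi_n]_{M_n}=(\varphi_n)_+$.

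This positive part vanishes for $|x|\ge\sqrt2\,th$. By Taylor's formula, $\varphi_n(thz)/\varphi_n(0)\to1-z^2$ uniformly for $|z|\le\sqrt2$. Therefore

$$\sum_j[\varphi_n(u_j-\theta)]_{M_n}^2\sim\frac{16}{15}\,\varphi_n^2(0)\,nth\,q(\theta).$$

Since $V(T_n)\le3\sigma^2/(5nth)$, the square root in Lemma 4.3 is at most $(4/5+o(1))\varphi_n(0)$. By that lemma and (12),

$$\Big(\frac15+o(1)\Big)\varphi_n(0)\le\beta_n+Lg^p\varepsilon_n=\frac{LA_ph^2g^{p-2}}{10}.$$

But $\varphi_n(0)\sim LAt^2h^2g^{p-2}/2$. Hence $t^2A\le A_p$, a contradiction. □

The lower bound uses only functions that tend to $F_0$ in $C^{p-1}$. So it remains valid when the suprema in $B,V,N$ are restricted to any $C^{p-1}$-neighborhood of $F_0$ in $\mathcal F$.

When the bias and the standard deviation have the same order, the bound also applies to limiting dispersions, with no convergence of moments required.

**Corollary 4.1.** *Let (B) hold and $\liminf n\ell_n\beta_n^2>0$. Let $N(T_n)\le\varepsilon_n$. Suppose that the Lévy distance between the law of $a(T_n-x_\lambda)/\beta_n$ and some law $\mathcal N(m_n(F),v_n(F))$ with $|m_n(F)|\le1$ tends to zero uniformly over $\mathcal F$. Then*

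$$\beta_n^2\sup_Fq(x_\lambda)v_n(F)\ge(1+o(1))V_n^*.$$

*Proof.* Here $V_n^*\asymp\beta_n^2$. Suppose that the left side is at most $V_n^*/t$ along a subsequence, with $t>1$. Then the $v_n$ are bounded along it.

Fix $\eta>0$. The proof of the lower bound for $(1+\eta)\beta_n$ uses only a family $F_s$ that does not depend on the estimator and has $|\theta_s-\theta|\le C\beta_n$. Truncate $T_n$ to $[\theta-R\beta_n,\theta+R\beta_n]$. This does not increase any $(\partial_jT_n)_+$. For large $R$ and then large $n$, the truncated estimator has $B\le(1+\eta)\beta_n$ and $V\le V_n^*/t+\eta\beta_n^2$ on that family. For small $\eta$ this contradicts the lower bound. □

**Corollary 4.2.** *Let $\varepsilon_n\le1$ be constant or tend to zero, and let $n^{2/5}\varepsilon_n\to\infty$. Then*

$$\inf_{N(T)\le\varepsilon_n}\ \sup_{F\in\mathcal F}\big(\mathbf E(T-x_\lambda)^2\big)^{1/2}\asymp n^{-\frac p{2p+1}}\,\varepsilon_n^{-\frac{p-2}{4p+2}}.$$

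*Proof.* Take the right side as $\beta_n$. Then $n\ell_n\beta_n^2=1$, (B) holds, and $V_n^*\asymp\beta_n^2$. Every $T$ with $N(T)\le\varepsilon_n$ has $B(T)>\beta_n$ or $V(T)\ge V_n^*$. The estimators of Theorem 4.2 attain this order. □

We do not determine the exact constant in Corollary 4.2.

**Remark 4.1.** *For $p=4$, the estimator (2) with the kernel $K(z)=\frac{15}{32}(3-10z^2+7z^4)$, $|z|\le1$, of [4] and with bandwidths as in Remark 2.1 does not attain $V_n^*(\beta_n,\infty)$.*

To see this, let $b(K)=\sup|\varphi(0)-\int K\varphi|$ over the functions $\varphi$ in (9). Applying Theorem 4.1 to $F(x)=x+Lh^4\varphi((x-\lambda)/h)$ gives

$$\liminf n^4V^4B\ge\sigma^8L\,\|K\|^8b(K).$$

So it suffices to show that $\|K\|^8b(K)>\Gamma_4(\infty)$. The non-strict inequality holds for every kernel, as one sees by dilating the kernel to unit norm. For smooth compactly supported $\xi$ we have $b(K+s\xi^{(4)})\le b(K)+|s|\int|\xi|$. Letting $s\to0$, equality would force $|\int K\xi^{(4)}|\le C\int|\xi|$ for all such $\xi$. Then $K$ would have a bounded fourth derivative on $\mathbf R$, whereas it has corners at $\pm1$.

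### 4.3. Asymptotics for the explicit estimator $\hat x_{4,\lambda}$

Let $p=4$. Let $F_{nh}(x)$, $x\in\mathbf R$, be the statistic (1) with the kernel $h^{-1}K_e(\cdot/h)$. With $c_j$ from Lemma 3.4, put

$$\hat F(x)=F_{nh}(x)-\frac{h^2}{10g^2}\sum_{j\ge1}c_j\big(F_{nh}(x+jg)-2F_{nh}(x)+F_{nh}(x-jg)\big).$$

Denote by $\hat x_{4,\lambda}$ the estimator (2) built from this $\hat F$ with $h_d=(nh)^{-1/3}$. It does not involve $L$ or $C_0$.

**Theorem 4.3.** *Let (F) with $p=4$, (P) and $(\mathbf K_1)$ hold. Let $g\to0$, $h/g\to0$, $nh^4g^3\to\infty$ and $nh^5g^4=O(1)$. Then*

$$B(\hat x_{4,\lambda})\le(1+o(1))\frac{Lh^2g^2}{160},\qquad N(\hat x_{4,\lambda})\le(1+o(1))\frac{6h^2}{25g^2},\qquad V(\hat x_{4,\lambda})\sim\frac{3\sigma^2}{5nh}.$$

*Every sequence of estimators that obeys the first two bounds has $V\ge(1+o(1))\,3\sigma^2/(5nh)$. If $nh^5g^4\to0$, then for each $F\in\mathcal F$*

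$$\sqrt{nh}\,(\hat x_{4,\lambda}-x_\lambda)\xrightarrow{d}\mathcal N\Big(0,\ \frac{3\lambda(1-\lambda)}{5f^2(x_\lambda)q(x_\lambda)}\Big).$$

*Proof.* The numbers $\beta_n=Lh^2g^2/160$ and $\varepsilon_n=6h^2/(25g^2)$ satisfy (B), with $\ell_n\asymp h$. The statistic $\hat F$ has the form (1), and its kernel satisfies $(\mathbf K_2)$ with $K=K_e$. Since $\sum c_j>0$, only the terms at $x\pm jg$ with $c_j>0$ have negative weight. So $\int(k_n)_-\le2\cdot\frac65\cdot\frac{h^2}{10g^2}=\varepsilon_n$.

To bound $b_n$ on $J$, continue $F$ beyond $[0,1]$ by its cubic Taylor polynomials at the endpoints. This changes $b_n$ by at most

$$C\,\frac{h^2}{g^2}\sum_{jg\ge\eta_0/2}\rho^j(1+jg)^3=o(h^2g^2).$$

For the continued function put $\bar F(x)=\int K_e(z)F(x+hz)\,dz$. Then $|\bar F^{(4)}|\le L$ and $\bar F-h^2\bar F''/10=F+O(h^4)$. Lemma 3.4, applied to $\bar F(x+g\,\cdot)$, gives

$$\bar b_n\le\frac{h^2}{10}\cdot\frac{Lg^2}{16}+o(h^2g^2)=(1+o(1))\beta_n .$$

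The assertions about $\hat x_{4,\lambda}$ now follow from Theorem 4.1, Lemma 4.2 and Remark 2.1. The lower bound follows from Theorem 4.2, because $L\gamma_4/(\beta_n\varepsilon_n)=(3/(5h))^4$. □

A sequence $g$ giving the centered limit exists whenever $nh^4\to\infty$ and $nh^9\to0$. For example, $h=n^{-1/8}$ and $g=n^{-1/10}$ give the rate $n^{7/16}$ with defect $O(n^{-1/20})$. The assumptions of [1] allow at most the rate $n^{2/5}$.

### 4.4. Asymptotics for estimators $\hat x_{2,\lambda}$ and $\hat x_{3,\lambda}$

We return to the setting of [1]. There $p=4$, $q\equiv1$ and $k_n=h^{-1}K_r(\cdot/h)$, where $K_r$ is an even probability density of bounded variation on $[-1,1]$. The bandwidths satisfy $h_d=o(h)$, $nh^5=O(1)$ and $nhh_d^{8/3}\to\infty$. With $K_d$ as in $(\mathbf K_1)$, Assumptions (H) and (K) follow.

Let $Y_i$ be the $i$-th summand in (2). The estimators of [1] are built from

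$$\hat x_{1,\lambda}=\frac1n\sum_iY_i,\qquad\hat S=\frac1n\sum_i\frac{2i}nY_i,$$

namely $\hat x_{2,\lambda}=\hat S/\hat x_{1,\lambda}$ and $\hat x_{3,\lambda}=(\hat S-\hat b)^{1/2}$. Here $\hat b$ is a non-random correction $b=O(h^2)$, or an estimate of it with error $o_P(h^2)$.

**Proposition 4.1.** *In this setting,*

$$\hat x_{2,\lambda}=\hat x_{1,\lambda}+o_P((nh)^{-1/2}),\qquad\hat x_{3,\lambda}=\hat x_{1,\lambda}-\frac b{2x_\lambda}+o_P((nh)^{-1/2}).$$

*Hence all three estimators have the limiting dispersion $\lambda(1-\lambda)\|K_r\|^2/f^2(x_\lambda)$. For $\lambda<1/2$ the same holds without the boundary integral in (1).*

*Proof.* For large $n$ we have $nhh_d^2\ge h_d^{-2/3}\ge cn^{2/15}$. So (10) and Hoeffding's inequality give $\max_i|e(i/n)-\mathbf Ee(i/n)|=o_P(h_d)$. Also $\mathbf Ee=o(h_d)$ on $J$ and $\mathbf Ee=o(1)$ elsewhere. Hence, with probability tending to one, $Y_i=\mathbf 1(i/n\le x_\lambda)$ whenever $|i/n-x_\lambda|>Ch_d$. On this event $\hat x_{1,\lambda}-x_\lambda=O(h_d)$ and

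$$\hat S=x_\lambda^2+2x_\lambda(\hat x_{1,\lambda}-x_\lambda)+O(h_d^2+1/n)=\hat x_{1,\lambda}^2+O(h_d^2+1/n).$$

Both expansions follow, and Theorem 4.1 gives the dispersion.

Omitting the boundary integral affects only the points $x>1-h$. There the mean of the statistic is still at least $1/2-o(1)$. So for $\lambda<1/2$ no $Y_i$ changes, with probability tending to one. □
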